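# Sharp Exponents for the Collapse of the Onsager Gap in Finite-State Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the spectral gap of a positive Markov kernel is inherited by the Onsager operator of its Schrödinger bridge. Suppose that the reference coupling on $N$ states has second singular value at most $\sigma$, and that the ratio of the target to the reference terminal law varies by a factor of at most $\kappa$.

For fixed $1<\kappa<\sigma^{-2}$ and uniform endpoint laws, the worst-case gap of the bridge is $N^{-\beta/2+o(1)}$, with an explicit exponent $\beta=\beta(\sigma,\kappa)\in(0,1/2)$. The worst-case time for the Onsager flow, or Sinkhorn's algorithm, to reach total variation error $N^{-2}$ is $N^{\beta/2+o(1)}$. Thus any fixed imbalance, however small, can cause a polynomial collapse. The gap nevertheless stays above a multiple of $N^{-1/4}$ throughout this range, and $1/4$ is optimal.

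We also exhibit polynomial collapse for nonreversible continuous-time references with bounded jump rates. The exponent of these examples is asymptotically optimal as the reference gap tends to zero, and as $\kappa\sigma^2\uparrow1$.

## 1. Introduction

A Schrödinger bridge corrects a reference Markov evolution, at least entropic cost, so that it joins two prescribed laws [10]. On a finite space it is computed by matrix scaling, through Sinkhorn's algorithm or its continuous-time limit [5, 13].

Benabdallah and Dlala [1] describe this limit as a gradient flow, the Schrödinger Bridge Onsager Flow, whose mobility $\mathsf K_g$ is the Hessian of the semi-dual functional. They prove a Poincaré inequality for $\mathsf K_g$ and deduce exponential relaxation, with constants obtained by compactness. Their first open problem asks for an estimate in terms of the spectral gap of the reference and the endpoint laws. We find how good such an estimate can be when the target is pointwise comparable to the law that the reference already produces.

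Let $K$ be a positive Markov kernel on $N$ states, let $\mu,\nu$ be the endpoint laws, and set $m_0(y)=\sum_x\mu(x)K(x,y)$. We assume that
$$
s_2\!\left(\frac{\mu(x)K(x,y)}{\sqrt{\mu(x)m_0(y)}}\right)\le\sigma,
\qquad
\frac{\max(\nu/m_0)}{\min(\nu/m_0)}\le\kappa, \tag{1.1}
$$
where $s_2$ is the second singular value. Write $g^\star$ for the Schrödinger potential and $\lambda^\star$ for the Poincaré constant of $\mathsf K_{g^\star}$, which we call the *Onsager gap*.

This gap governs the asymptotic rate of Sinkhorn's algorithm [7]. The global rates of [2, 11] involve cross-ratios of $K$ or the size of the scaling factors. Kwok, Lau, and Ramachandran [8] control those factors by the input gap when the imbalance is a small multiple of $1/\log N$. Polynomial bounds under vertex expansion appear in [12].

The closest work is that of He [4], for uniform marginals. He proves that $\kappa\sigma^2<1$ implies scaling factors of polynomial size, with an unspecified exponent, and that they can be exponentially large when $\kappa\sigma^2=1$. His iteration bound in this range is $O(\log(N/\varepsilon)/\lambda^\star)$, and he bounds $\lambda^\star$ below by a constant for classes of dense matrices. For general matrices this bound leaves $\lambda^\star$ to be estimated.

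The answer is expressed through the exponent
$$
\beta(\sigma,\kappa)=
\sup_{\substack{\alpha,\alpha'>0\\ \alpha+\alpha'=\arcsin\sigma}}
\frac{\log\left(1+\dfrac{\kappa-1}{\cos^2\alpha'-\kappa\sin^2\alpha}\right)}
{2\log(\cot\alpha\,\cot\alpha')}. \tag{1.2}
$$
The mechanism is as follows. A small imbalance, repeated along $\Theta(\log N)$ geometrically shrinking layers, builds a potential difference $H\approx\beta\log N$. Now add one state that receives mass from the top layer and sends mass to the bottom layer. The bridge damps both of its connections by $e^{-H/2}$, so the state becomes nearly isolated. We prove that no configuration gives a larger exponent.

**Contributions.**

1. For fixed $1<\kappa<\sigma^{-2}$, positive kernels and uniform marginals, we identify the worst-case exponents of the scaling factors, the Onsager gap, and the time to accuracy $N^{-2}$ (Theorem 2.2).
2. For arbitrary positive marginals and $\kappa\sigma^2<1$, we prove $\lambda^\star\ge c(\sigma,\kappa)(\min\nu)^{1/4}$. No smaller power works throughout this range (Theorem 3.1 and Lemma 2.1, with Theorem 2.2).
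3. For fixed $\sigma$, uniform marginals and $\kappa_N\to1$, we show that a dimension-free gap is guaranteed exactly when $\log\kappa_N=O(1/\log N)$ (Corollary 2.3).
4. We construct polynomial collapse within the class $K=e^Q$ used in [1], with nonreversible $Q$ (Theorem 2.4).

Section 2 fixes notation and states the main results. Section 3 bounds the potential and the gap, and Section 4 treats relaxation times. Section 5 constructs the extremal kernels, and Section 6 lists remaining questions. The appendices contain the properties of $\beta$, a moment inequality, and the continuous-time construction.

## 2. Onsager Gaps and the Critical Exponent

### 2.1. Setting

An *instance* consists of a Markov kernel $K$ and laws $\mu,\nu$ on a set $S$ of $N\ge2$ states, all strictly positive. It is *$(\sigma,\kappa)$-admissible* if (1.1) holds. We write $\nu_{\min}=\min\nu$ and $\operatorname{osc}f=\max f-\min f$.

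For $g\in\mathbb R^S$, let
$$
p_g(y|x)=\frac{K(x,y)e^{g(y)}}{(Ke^g)(x)},\qquad \pi_g(x,y)=\mu(x)p_g(y|x),
$$
and let $m_g$ be the second marginal of $\pi_g$. The equation $m_{g^\star}=\nu$ has a solution, unique up to constants [1]. Set $\pi^\star=\pi_{g^\star}$. The Onsager form and the Onsager gap are
$$
\mathcal E_g(f)=\langle f,\mathsf K_gf\rangle=\sum_x\mu(x)\operatorname{Var}_{p_g(\cdot|x)}(f),
\qquad
\lambda^\star=\min_{f\text{ nonconstant}}\frac{\mathcal E_{g^\star}(f)}{\operatorname{Var}_\nu(f)},
$$
where $\mathsf K_g=Dm_g$. The first condition in (1.1) is equivalent to
$$
\operatorname{Cov}_{\pi_0}\big(F(x),G(y)\big)\le\sigma\sqrt{\operatorname{Var}_\mu(F)\operatorname{Var}_{m_0}(G)}
\quad\text{for all }F,G. \tag{2.1}
$$

### 2.2. The flow and its Euler scheme

We omit the gauge correction of [1], which does not affect the marginals. Starting from $g_0=0$, consider
$$
g_{t+\Delta}=g_t-\Delta\log\frac{m_t}{\nu},\qquad m_t=m_{g_t},\qquad t\in\{0,\Delta,2\Delta,\dots\}, \tag{2.2}
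$$
with $0<\Delta\le1$. The choice $\Delta=1$ is Sinkhorn's algorithm.

We let $\Delta=0$ denote the flow $\dot g_t=-\log(m_t/\nu)$. Its vector field is smooth, so estimates that are uniform in $\Delta$ pass to it. Let $T$ be the first time at which $\mathrm{TV}(m_t,\nu)\le N^{-2}$.

### 2.3. The exponent

For $\alpha,\alpha'>0$ with $\alpha+\alpha'<\pi/2$, put
$$
a=\sin^2\alpha,\quad b=\sin^2\alpha',\quad q=\frac{ab}{(1-a)(1-b)}<1,\quad
\mathsf k(w)=\frac{(1-b)w+b}{1-a+aw}. \tag{2.3}
$$
The function $\mathsf k$ is increasing, and $1\le\mathsf k(w)\le w$ for $w\ge1$. Its inverse is
$$
\mathsf w(\kappa)=1+\frac{\kappa-1}{1-b-\kappa a}.
$$
Thus the quotient in (1.2) is $\log\mathsf w(\kappa)/\log(1/q)$. It is well defined for $1\le\kappa\le\sigma^{-2}$, because
$$
\sin\alpha<\sin(\alpha+\alpha')\cos\alpha'. \tag{2.4}
$$
For continuous-time references we also use
$$
\beta_0(\delta)=\sup_{0<\zeta<1}\frac{-\log(1-\delta\zeta)}{2\log\frac{1+\zeta}{1-\zeta}},\qquad0<\delta<1.
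$$

**Lemma 2.1.** *On the region $0<\sigma<1$, $1\le\kappa<\sigma^{-2}$, the following hold.*

1. *The function $\beta$ is continuous. It is nondecreasing and convex in $\log\kappa$, and vanishes exactly when $\kappa=1$.*
2. *We have $\beta(\sigma,\kappa)\le\dfrac{\log\kappa}{4\log(1/\sigma)}<\dfrac12$, and $\beta\to\dfrac12$ as $\kappa\uparrow\sigma^{-2}$.*
3. *If $\delta_1=(\kappa-1)/(1-\sigma^2)\in(0,1)$, then $\beta(\sigma,\kappa)\le\beta_0(\delta_1)$.*

*Moreover, $\beta_0$ is continuous, $\beta_0(\delta)\ge\delta/4$, and $\beta_0(\delta)\to1/2$ as $\delta\uparrow1$.*

The proof is in Appendix A.

### 2.4. Main statements

**Theorem 2.2.** *Fix $0<\sigma<1$ and $1<\kappa<\sigma^{-2}$, and let $\beta=\beta(\sigma,\kappa)$. Over the $(\sigma,\kappa)$-admissible instances on $N$ states with uniform $\mu$ and $\nu$,*
$$
\sup e^{\operatorname{osc}g^\star}=N^{\beta+o(1)},\qquad
\inf\lambda^\star=N^{-\beta/2+o(1)},\qquad
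\sup T=N^{\beta/2+o(1)}
$$
*as $N\to\infty$. The last estimate is uniform in $\Delta\in[0,1]$.*

**Corollary 2.3.** *Fix $0<\sigma<1$, and let $\kappa_N>1$ tend to $1$. The infimum of $\lambda^\star$ over $(\sigma,\kappa_N)$-admissible instances on $N$ states with uniform marginals has positive lower limit if and only if $\log\kappa_N=O(1/\log N)$.*

**Theorem 2.4.** *Fix $\gamma>0$ and $0<\delta<1$. Consider instances with $K=e^Q$, where the generator $Q$ leaves the uniform law $\mu$ invariant, such that*
$$
-\langle f,Qf\rangle_\mu\ge\gamma\operatorname{Var}_\mu(f)\ \text{ for all }f,
\qquad \frac{\max\nu}{\min\nu}\le e^{2\gamma\delta}. \tag{2.5}
$$

1. *Every such instance satisfies $\lambda^\star\ge N^{-\beta(e^{-\gamma},\,e^{2\gamma\delta})/2-o(1)}$.*
2. *For each $\beta'<\beta_0(\delta)$ and all large $N$, some such instance has $\lambda^\star\le N^{-\beta'/2}$, and $T\ge N^{\beta'/2}$ for every $\Delta\in[0,1]$. Its total jump rates are bounded independently of $N$.*

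By Lemma 2.1, the two exponents in Theorem 2.4 have the same limit as $\gamma\downarrow0$ with $\delta$ fixed. Both tend to $1/4$ as $\delta\uparrow1$ with $\gamma$ fixed.

**Remark 2.5.** The uniform Poincaré constant $\lambda_{g_0}$ of [1] is at most $\lambda^\star$, since every sublevel set contains $g^\star$. Suppose also that $\operatorname{KL}(m_t\|\nu)\le e^{-\omega t}\operatorname{KL}(m_0\|\nu)$ along the flow. Since $\operatorname{KL}(m_0\|\nu)\le\log\kappa$, Pinsker's inequality gives $\omega=O(T^{-1}\log N)$. In our examples, both constants of [1] are therefore polynomially small, however they are estimated.

## 3. Control of the Potential and of the Gap

The bounds of this section hold for arbitrary positive marginals.

**Theorem 3.1.** *Let $0<\sigma<\sigma'<1$ and $1\le\kappa<(\sigma')^{-2}$. There is $C=C(\sigma,\sigma')$ such that every $(\sigma,\kappa)$-admissible instance satisfies*
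$$
\operatorname{osc}g^\star\le\beta(\sigma',\kappa)\log\frac1{\nu_{\min}}+C, \tag{3.1}
$$
$$
\lambda^\star\ge C^{-1}\exp\left(-\tfrac12\operatorname{osc}g^\star\right). \tag{3.2}
$$

Throughout the proof we write
$$
g=g^\star,\qquad u=\log Ke^g,\qquad \xi(x,y)=g(y)-u(x),
$$
so that $\pi^\star=e^\xi\pi_0$. Let $\kappa_+=\max(\nu/m_0)$ and $\kappa_-=\max(m_0/\nu)$. Then $\kappa_\pm\ge1$ and $\kappa_+\kappa_-\le\kappa$.

Let $V=S\sqcup S$ consist of the initial and the terminal states. Give it the probability measure $\mathsf v=\frac12(\mu\oplus m_0)$, and let $\phi=u\oplus g$.

### 3.1. A cut inequality

The first step is a robust Hall condition. As in He's expansion estimates [4], it comes from testing (2.1) on indicators. Put $c_0=\frac12(\sigma')^2(1-\sigma/\sigma')$.

**Lemma 3.2.** *For every $U=A\sqcup B\subset V$,*
$$
\Phi(U):=\pi_0(A^c\times B)+\pi^\star(A\times B^c)\ge c_0\min\{\mathsf v(U),1-\mathsf v(U)\}.
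$$

*Proof.* Call the two terms $e_1$ and $e_2$. Set $P=\mu(A^c)m_0(B)$ and $P'=\mu(A)m_0(B^c)$. We have
$$
\mu(A)\le\nu(B)+e_2,\qquad \nu(B)m_0(B^c)\le\kappa\,m_0(B)\nu(B^c).
$$
It follows that
$$
P'\le\kappa\,m_0(B)\big(\mu(A^c)+e_2\big)+e_2m_0(B^c)\le\kappa(P+e_2).
$$
The covariance of $1_A$ and $1_B$ under $\pi_0$ is $P-e_1$. By (2.1),
$$
P-e_1\le\sigma\sqrt{PP'}\le\sigma\sqrt\kappa\,(P+e_2).
$$
Hence $(1-\sigma\sqrt\kappa)(P+e_2)\le\Phi(U)$. Since $P+P'\le2\kappa(P+e_2)$, this gives $c_0(P+P')\le\Phi(U)$. Finally,
$$
P+P'\ge2\mathsf v(U)(1-\mathsf v(U))\ge\min\{\mathsf v(U),1-\mathsf v(U)\}.\qquad\square
$$

We shall use the pointwise bounds
$$
\pi_0\,\xi_+\le\pi^\star,\qquad\pi^\star\,\xi_-\le\pi_0. \tag{3.3}
$$
They give
$$
\int_{\mathbb R}\Phi(\{\phi>l\})\,dl=\mathbb E_{\pi_0}\xi_++\mathbb E_{\pi^\star}\xi_-\le2.
$$
Choose the gauge in which $0$ is a $\mathsf v$-median of $\phi$. Integrating Lemma 3.2 yields $\mathbb E_{\mathsf v}|\phi|\le2/c_0$, and therefore
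$$
\mathbb E_{m_0}|g|\le4/c_0. \tag{3.4}
$$

### 3.2. The tails of the potential

The exponent $\beta$ enters through an inequality between five moments.

**Lemma 3.3.** *Let $0<\sigma<1$, $1<\kappa<\sigma^{-2}$ and $2<p<1/\beta(\sigma,\kappa)$. Let $\mathsf M_k$ be the moment of order $k$ of a nonzero, finitely supported positive measure on $(0,\infty)$. Then*
$$
\mathsf M_0\mathsf M_{p+1}\le\kappa\,\mathsf M_1\mathsf M_p
\quad\Longrightarrow\quad
\mathsf M_{p/2}>\sigma\sqrt{\mathsf M_0\mathsf M_p}.
$$

The proof, in Appendix B, reduces to measures with two atoms. These correspond to the layered kernels of Section 5, which is why the bounds match.

*Proof of (3.1).* If $\nu=m_0$, then $g$ is constant. Otherwise $\kappa_\pm>1$. Use the gauge of (3.4), take $2<p<1/\beta(\sigma',\kappa_+)$, and set
$$
\mathsf M_k=\mathbb E_{\pi_0}\big[e^{pu}e^{k\xi}\big].
$$
These are the moments of $e^\xi$ under the measure $e^{pu}\pi_0$. The marginal constraints give
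$$
\mathsf M_1=\mathsf M_0=\mathbb E_\mu e^{pu},\qquad
\mathsf M_{p+1}=\mathbb E_\nu e^{pg}\le\kappa_+\mathbb E_{m_0}e^{pg}=\kappa_+\mathsf M_p.
$$
Let $F=e^{pu/2}$ and $G=e^{pg/2}$, with norms in $L^2(\mu)$ and $L^2(m_0)$ respectively. Lemma 3.3 and (2.1) imply
$$
\sigma'\|F\|\|G\|<\mathbb E_{\pi_0}[FG]\le\mathbb E_\mu F\;\mathbb E_{m_0}G+\sigma\|F\|\|G\|.
$$
Thus $\mathbb E_{m_0}G\ge(\sigma'-\sigma)\|G\|$.

Put $c_1=(\sigma'-\sigma)^2/4$. By the Paley–Zygmund inequality, the event $\{G^2\ge c_1\|G\|^2\}$ has $m_0$-measure at least $c_1$. By (3.4), it contains a point where $g\le4/(c_0c_1)$. Consequently,
$$
\frac{\nu_{\min}}{\kappa}\,e^{p\max g}\le\|G\|^2\le c_1^{-1}e^{4p/(c_0c_1)}.
$$
Letting $p\uparrow1/\beta(\sigma',\kappa_+)$, we obtain
$$
\max g\le\beta(\sigma',\kappa_+)\log(1/\nu_{\min})+C.
$$

For the lower tail, take $\mathsf M_k=\mathbb E_{\pi_0}[e^{-pg}e^{k\xi}]$. Now
$$
\mathsf M_0=\mathbb E_{m_0}e^{-pg}\le\kappa_-\mathsf M_1,\qquad
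\mathsf M_{p+1}=\mathsf M_p=\mathbb E_\mu e^{-pu}.
$$
The same argument, with $F=e^{-pu/2}$ and $G=e^{-pg/2}$, gives
$$
-\min g\le\beta(\sigma',\kappa_-)\log(1/\nu_{\min})+C.
$$
By Lemma 2.1(1), $\beta(\sigma',\kappa_+)+\beta(\sigma',\kappa_-)\le\beta(\sigma',\kappa)$. Adding the two bounds proves (3.1). $\square$

### 3.3. From the potential to the gap

A direct comparison of Dirichlet forms loses a factor $e^{-\operatorname{osc}g}$. Lemma 3.2 allows us to halve this exponent.

*Proof of (3.2).* Let $H=\operatorname{osc}g$, and choose the gauge in which $|g|\le H/2$. Then also $|u|\le H/2$. Put $L=8/c_0$, and give the edges of the bipartite graph on $V$ the weights
$$
\tilde\pi=\pi^\star+\min\{\pi_0,\,e^{H/2+L}\pi^\star\}.
$$
Thus $\tilde\pi\ge\pi_0$ wherever $\xi\ge-H/2-L$. We claim that the edge boundary of every $U=A\sqcup B$ with $\mathsf v(U)\le1/2$ satisfies
$$
\tilde\pi(\partial U)\ge\frac{c_0}4\,\mathsf v(U). \tag{3.5}
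$$

Suppose first that $U\cap\{\phi\ge0\}$ carries at least half the mass of $U$. For $l\in(-L,0)$, let $U_l=U\cap\{\phi>l\}$. Lemma 3.2 gives $\Phi(U_l)\ge c_0\mathsf v(U)/2$. Each pair counted by $\Phi(U_l)$ lies in $\partial U$ or in $A\times B$.

A pair counted with weight $\pi_0$ has $g(y)>-L$, and hence $\xi>-H/2-L$. The pairs in $\partial U$ therefore contribute at most $\tilde\pi(\partial U)$.

A pair in $A\times B$ is counted with weight $\pi_0$ when $u(x)\le l<g(y)$, and with weight $\pi^\star$ when $g(y)\le l<u(x)$. By (3.3), these contributions have integral in $l$ at most
$$
(\pi^\star+\pi_0)(A\times B)\le\mu(A)+m_0(B)=2\mathsf v(U).
$$
Averaging over $l$ gives $\tilde\pi(\partial U)\ge(c_0/2-2/L)\mathsf v(U)$, which is (3.5).

In the other case, take $U_l=U\cap\{\phi<l\}$ for $l\in(0,L)$, and apply Lemma 3.2 to $V\setminus U_l$. A pair counted with weight $\pi_0$ now has $u(x)<L$, so again $\xi>-H/2-L$. Pairs in $A\times B$ have weight $\pi_0$ when $u(x)<l\le g(y)$, and weight $\pi^\star$ when $g(y)<l\le u(x)$. The same estimates prove (3.5).

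We now use Cheeger's inequality [9] in the following form. If the weighted degrees are at most $D\mathsf v$, and every set with $\mathsf v(U)\le1/2$ has boundary weight at least $h\mathsf v(U)$, then the weighted sum of squared edge differences is at least $h^2\operatorname{Var}_{\mathsf v}/(2D)$. Here $D=4\kappa$ and $h=c_0/4$.

Given $f$, apply this to the function equal to $f$ on terminal states and to $\mathbb E_{\pi^\star}[f\,|\,x]$ on initial states. Its $\mathsf v$-variance is at least $\operatorname{Var}_\nu(f)/(2\kappa)$. Since $\tilde\pi\le2e^{H/2+L}\pi^\star$,
$$
2e^{H/2+L}\,\mathcal E_{g^\star}(f)\ge\frac{c_0^2}{256\kappa^2}\operatorname{Var}_\nu(f).\qquad\square
$$

## 4. Relaxation Times and Traps

We next relate the geometry of the bridge to the whole trajectory. Write $z_t=g_t-g^\star$, and take conditional expectations under $\pi^\star$. Then (2.2) becomes
$$
z_{t+\Delta}=(1-\Delta)z_t+\Delta\,\mathcal S z_t,
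\qquad
(\mathcal Sz)(y)=-\log\mathbb E\left[\frac1{\mathbb E[e^z|x]}\,\Big|\,y\right]. \tag{4.1}
$$
This update preserves order, commutes with adding constants, and fixes $0$.

### 4.1. An upper bound on the relaxation time

The following argument uses the arithmetic–harmonic mean comparison of He [4], who obtains a sharper logarithmic factor when $\Delta=1$.

**Proposition 4.1.** *Let $t_1=1+\log(2/\nu_{\min})/\lambda^\star$. For every $\Delta\in[0,1]$,*
$$
\mathrm{TV}(m_t,\nu)\le e^{\operatorname{osc}g^\star}(3/4)^{t/t_1-1}.
$$

*Proof.* The kernel $\mathsf Pf=\mathbb E[\mathbb E[f|x]\,|\,y]$ is $\nu$-reversible and positive semidefinite, with spectral gap $\lambda^\star$. Jensen's inequality gives $e^{\pm\mathcal Sz}\le\mathsf Pe^{\pm z}$. Hence
$$
e^{\pm z_{t+\Delta}}\le\mathsf P_\Delta e^{\pm z_t},\qquad \mathsf P_\Delta=(1-\Delta)I+\Delta\mathsf P.
$$
The spectral decomposition gives $|\mathsf P_\Delta^k(y,y')/\nu(y')-1|\le e^{-\lambda^\star k\Delta}/\nu_{\min}$. So $\mathsf P_\Delta^k(y,\cdot)\ge\nu/2$ for all $y$, for some $k$ with $k\Delta\le t_1$.

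Let $\Omega_t=e^{\operatorname{osc}z_t}$, $X=\mathbb E_\nu e^{z_t-\max z_t}$ and $Y=\mathbb E_\nu e^{\min z_t-z_t}$. Convexity gives $X+Y\le1+\Omega_t^{-1}$. Therefore
$$
\Omega_{t+k\Delta}\le\Omega_t\frac{(1+X)(1+Y)}4
\le\Omega_t\Big(\frac{3+\Omega_t^{-1}}4\Big)^2\le1+\frac34(\Omega_t-1).
$$
The claim follows because $\Omega_t$ is nonincreasing and $m_t\le\Omega_t\nu$. $\square$

### 4.2. A lower bound from one isolated state

A small gap need not slow down a particular trajectory. The next condition ensures that the trajectory from $g_0=0$ is slow.

Choose the gauge $\min g^\star=0$. We say that the instance has an *$\eta$-trap* if there are states $x_*,y_*$ such that
$$
\pi^\star(x_*,y_*)\ge(1-\eta)\max\{\mu(x_*),\nu(y_*)\},\qquad
e^{-g^\star(y_*)}\le\eta,\qquad \mathbb E_\nu g^\star\le1. \tag{4.2}
$$

**Proposition 4.2.** *If an instance has an $\eta$-trap with $\eta\le1/40$, then $\lambda^\star\le8\eta$. Moreover, for every $\Delta\in[0,1]$,*
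$$
\mathrm{TV}(m_t,\nu)\ge\frac{\lambda^\star\nu_{\min}}{2e}\qquad\text{for }t\le\frac1{40\eta}.
$$

*Proof.* The last two conditions in (4.2) imply $\nu(y_*)\le1/2$. The first gives
$$
\mathcal E_{g^\star}(1_{y_*})\le\mu(x_*)+\nu(y_*)-2\pi^\star(x_*,y_*)\le4\eta\,\nu(y_*).
$$
Hence $\lambda^\star\le8\eta$.

Since $z_0\le0$, we have $z_t\le0$ for all $t$. For $z\le0$, keeping only $x=x_*$ in (4.1) yields
$$
e^{\mathcal Sz(y_*)}\le\frac{e^{z(y_*)}+\eta}{1-\eta}\le e^{z(y_*)}+4\eta.
$$
By convexity of the exponential, $e^{z_t(y_*)}\le\eta(1+4t)\le e^{-2}$ in the stated range of times.

On the other hand, each step increases $\mathbb E_\nu z_t$ by $\Delta\operatorname{KL}(\nu\|m_t)$. Thus $\max z_t\ge\mathbb E_\nu z_0\ge-1$, and so $\operatorname{osc}z_t\ge1$.

Put $f=z_t/\operatorname{osc}z_t$. The function $s\mapsto\langle m_{g^\star+sf}-\nu,f\rangle$ vanishes at $0$ and has derivative $\mathcal E_{g^\star+sf}(f)\ge0$. Also $p_{g^\star+sf}\ge e^{-1}p_{g^\star}$ for $0\le s\le1$. Hence
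$$
\mathrm{TV}(m_t,\nu)\ge\langle m_t-\nu,f\rangle
\ge\int_0^1\mathcal E_{g^\star+sf}(f)\,ds
\ge\frac{\lambda^\star}{e}\operatorname{Var}_\nu(f)\ge\frac{\lambda^\star\nu_{\min}}{2e}.\qquad\square
$$

## 5. Extremal Kernels

### 5.1. Layers with a trap

We prescribe the bridge and its potential first, and recover the reference kernel from them.

**Proposition 5.1.** *Fix angles as in (2.3), and put $\sigma_0=\sin(\alpha+\alpha')$. Let $w=w_N>1$ be bounded, with $\log w\cdot\log N\to\infty$ along a sequence of values of $N$. For large $N$ in this sequence, there is an instance with uniform marginals that is admissible with parameters*
$$
\sigma_0+o(1)\qquad\text{and}\qquad\mathsf k(w)\,w^{o(1)}.
$$
*Its potential has oscillation*
$$
H=(1+o(1))\frac{\log w}{\log(1/q)}\log N,
$$
*and it has an $\eta$-trap with $\eta=O(e^{-H/2})$.*

*Proof.* Set
$$
M=\log^2N,\qquad J=\max\{j:M^2q^{-j}\le N\},\qquad n_j=Mq^{j-J}. \tag{5.1}
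$$
For $1\le j\le J$, let
$$
w_j=w^{\min\{1,(J-j)/\sqrt J\}},\qquad D_j=1-a+aw_j.
$$
Then $w_J=1$, and $H=\sum_j\log w_j$ has the stated size. In particular $H\to\infty$.

*Step 1: the bridge.* We use row blocks $X_0,\dots,X_J,\{x_*\}$ and column blocks $Y_0,\dots,Y_J,\{y_*\}$. For $1\le j\le J$, assign the total weights
$$
B(X_j,Y_j)=\Big\lceil\frac{aw_jn_j}{D_j}\Big\rceil,\qquad
B(X_j,Y_{j-1})=\Big\lceil\frac{(1-a)n_j}{D_j}\Big\rceil.
$$
Let $B(x_*,y_*)=1$. Choose the integer $B(X_0,Y_0)=N(1-O(1/M))$ so that the total weight is $N$. All other weights are zero. Give each block a number of states equal to its row or column sum.

Define $\epsilon\in(0,1)$ and $H_*$ by
$$
\frac{\epsilon^2}{1-\epsilon}=\frac{(1-\sigma_0)^2}{\sigma_0}e^{-H},
\qquad
e^{-H_*}=\frac{\sigma_0\,\epsilon}{(1-\sigma_0)(1-\epsilon)}. \tag{5.2}
$$
Both $\epsilon$ and $e^{-H_*}$ are of order $e^{-H/2}$. Along the cycle
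$$
x_*,\ Y_0,\ X_1,\ Y_1,\ \dots,\ Y_{J-1},\ X_J,\ y_*,\ x_*,
$$
alternately add and subtract $\epsilon$, starting with an addition. This preserves all row and column sums, and gives
$$
B(x_*,Y_0)=B(X_J,y_*)=\epsilon,\qquad B(x_*,y_*)=1-\epsilon.
$$
Spreading each weight evenly over its block produces a doubly stochastic $N\times N$ matrix, still denoted $B$.

*Step 2: the reference.* Let $g=\sum_{i\le j}\log w_i$ on $Y_j$, and let $g(y_*)=H_*$. Define
$$
K(x,y)=\frac{B(x,y)e^{-g(y)}}{\sum_{y'}B(x,y')e^{-g(y')}}. \tag{5.3}
$$
Then $p_g=B$. So $g$ is a Schrödinger potential for uniform marginals, with minimum $0$ and maximum $H$. Geometric decay of the block sizes gives $\mathbb E_\nu g=o(1)$. Hence (4.2) holds with $\eta=O(e^{-H/2})$.

Let $A(X,Y)$ be the sum of $K$ over $X\times Y$. By (5.2), $A(x_*,y_*)=\sigma_0$ and $\epsilon e^{H-H_*}=1-\sigma_0$. Up to factors $1+O(1/M)$, we therefore have
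$$
A(X_j,Y_j)=an_j,\qquad A(X_j,Y_{j-1})=(1-a)n_j,\qquad A(X_J,y_*)=1-\sigma_0. \tag{5.4}
$$

*Step 3: the imbalance.* On $Y_0$, $Y_J$ and $y_*$, we have $\nu/m_0=1+O(1/M)$. For $1\le j<J$, the definition of $q$ shows that $an_j$ and $(1-a)n_{j+1}$ are in the proportion $(1-b):b$. Thus, on $Y_j$,
$$
\frac{\nu}{m_0}=\frac{(1-b)w_j}{D_j}+\frac b{D_{j+1}}+O\Big(\frac1M\Big)
=\mathsf k(w_j)+O\Big(\frac1M+\frac{\log w}{\sqrt J}\Big).
$$
The errors are $o(\log w)$, and $1\le\mathsf k(w_j)\le\mathsf k(w)$. This gives the second admissibility parameter.

*Step 4: the singular value.* The matrix in (1.1) has the same nonzero singular values as the block matrix with entries
$$
\frac{A(X,Y)}{\sqrt{A(X,S)A(S,Y)}}.
$$
Setting the column $Y_0$ to zero is a rank-one change, so the norm of what remains bounds $s_2$. The entry $(X_J,y_*)$ is $O(M^{-1/2})$.

Up to $o(1)$ in norm, what remains is the direct sum of the scalar $\sigma_0$ and a $J\times J$ bidiagonal matrix. By (5.4), its subdiagonal entries are $\cos\alpha\sin\alpha'$. Its diagonal entries are $\sin\alpha\cos\alpha'$, except for the last, which is $\sin\alpha$.

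Apply the Schur test with weight $\cos\alpha'$ on the last column, and weight $1$ on all other columns and all rows. By (2.4), the norm is at most $\sigma_0$.

*Step 5: positivity.* Replace $B$ by $(1-\tau)B+\tau\mathbf 1\mathbf 1^\top/N$, keep $g$, and define $K$ by (5.3). The kernel is now positive, and $g$ is still its potential. For fixed $N$, all the quantities above are continuous at $\tau=0$. A sufficiently small $\tau>0$ therefore preserves the estimates. $\square$

### 5.2. Proofs of the sharp estimates

*Proof of Theorem 2.2.* Apply Theorem 3.1 and let $\sigma'\downarrow\sigma$. By continuity of $\beta$, every admissible instance has
$$
e^{\operatorname{osc}g^\star}\le N^{\beta+o(1)},\qquad\lambda^\star\ge N^{-\beta/2-o(1)}.
$$
Proposition 4.1 then gives $T\le N^{\beta/2+o(1)}$.

Conversely, let $0<\beta'<\beta$. By continuity, there are $\sigma_0<\sigma$, $\kappa_0\in(1,\kappa)$, and angles with sum $\arcsin\sigma_0$ such that $w=\mathsf w(\kappa_0)$ satisfies $\log w/\log(1/q)>\beta'$. For large $N$, Proposition 5.1 gives a $(\sigma,\kappa)$-admissible instance with $e^H\ge N^{\beta'}$.

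Proposition 4.2 gives $\lambda^\star=O(N^{-\beta'/2})$. Theorem 3.1 gives $\lambda^\star\ge cN^{-1/4}$. So, by Proposition 4.2 again, the error stays above $c'N^{-5/4}>N^{-2}$ until a time of order $N^{\beta'/2}$. Now let $\beta'\uparrow\beta$. $\square$

*Proof of Corollary 2.3.* Suppose that $\log\kappa_N\cdot\log N$ is bounded. Fix $\sigma'\in(\sigma,1)$. Lemma 2.1(2) and Theorem 3.1 bound $\operatorname{osc}g^\star$ above and $\lambda^\star$ below, uniformly for large $N$.

Otherwise the product tends to infinity along a subsequence. There, apply Proposition 5.1 with $\sigma_0<\sigma$ and $w=\sqrt{\kappa_N}$. Since $\mathsf k(w)\le w$, the instances are eventually $(\sigma,\kappa_N)$-admissible. They have $H\to\infty$, so $\lambda^\star\to0$ by Proposition 4.2. $\square$

Theorem 2.4 uses a continuous-time version of the same construction, given in Appendix C.

## 6. Conclusion and Perspectives

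A fixed reference gap, together with a target within a fixed factor of the reference terminal law, does not yield a dimension-free Onsager gap. When $\kappa\sigma^2<1$, the worst loss for positive kernels with uniform marginals is $N^{-\beta/2+o(1)}$. Both the flow and Sinkhorn's algorithm incur this loss, from their standard initialization, when run to accuracy $N^{-2}$.

Two questions remain. For kernels $K=e^Q$ with a fixed generator gap, Theorem 2.4 brackets the exponent and determines it only in two limits. Also, our generators are nonreversible, since the trap is entered from one layer and left toward another. The sharp behavior for reversible generators and nearly stationary targets is not determined here.

## References

[1] A. Benabdallah and M. Dlala, *Nonlocal Onsager operators and entropy dissipation for finite-state Schrödinger bridges*, arXiv:2606.11513, 2026.

[2] J. Franklin and J. Lorenz, *On the scaling of multidimensional matrices*, Linear Algebra Appl., 114/115 (1989).

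[3] S. Gouëzel, F. Mathéus, and F. Maucourant, *Sharp lower bounds for the asymptotic entropy of symmetric random walks*, Groups Geom. Dyn., 9 (2015).

[4] K. He, *Global Sinkhorn convergence and spectral stability of matrix scaling*, arXiv:2611.08963, 2026.

[5] M. R. Karimi, Y.-P. Hsieh, and A. Krause, *Sinkhorn flow as mirror flow: a continuous-time framework for generalizing the Sinkhorn algorithm*, AISTATS, 2024.

[6] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

[7] P. A. Knight, *The Sinkhorn–Knopp algorithm: convergence and applications*, SIAM J. Matrix Anal. Appl., 30 (2008).

[8] T. C. Kwok, L. C. Lau, and A. Ramachandran, *Spectral analysis of matrix scaling and operator scaling*, SIAM J. Comput., 50 (2021).

[9] G. F. Lawler and A. D. Sokal, *Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality*, Trans. Amer. Math. Soc., 309 (1988).

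[10] C. Léonard, *A survey of the Schrödinger problem and some of its connections with optimal transport*, Discrete Contin. Dyn. Syst., 34 (2014).

[11] Z. Qu, A. Galichon, W. Gao, and J. Ugander, *On Sinkhorn's algorithm and choice modeling*, arXiv:2310.00260.

[12] M. Rudelson, A. Samorodnitsky, and O. Zeitouni, *Hafnians, perfect matchings and Gaussian matrices*, Ann. Probab., 44 (2016).

[13] A. Srinivasan and J.-J. Slotine, *Thermodynamic structure of the Sinkhorn flow*, arXiv:2510.12639.

## Appendix A. Properties of the Exponent

This appendix proves Lemma 2.1.

**Continuity and convexity.** By (2.4),
$$
1-b-\kappa a\ge(1-\kappa\sigma^2)\cos^2\alpha'\ge(1-\kappa\sigma^2)(1-\sigma^2).
$$
The quotient in (1.2) therefore extends continuously by zero to $\alpha=0$ and to $\alpha'=0$. Maximizing over $\alpha/\arcsin\sigma\in[0,1]$ gives a continuous function of $(\sigma,\kappa)$.

Exchanging the angles preserves $q$, and $\mathsf w$ is at least as large in the order with $a\ge b$. We may thus restrict the supremum to $a\ge b$. In that case,
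$$
\frac{d^2\log\mathsf w}{d(\log\kappa)^2}
=\kappa\,\frac{a(1-b)\mathsf w^2-b(1-a)}{((1-a)\kappa-b)^2}\ge0.
$$
Each quotient is increasing and convex in $\log\kappa$, and vanishes at $\kappa=1$. This proves (1).

**The threshold.** At $\kappa=\sigma^{-2}$, use the identities
$$
\cos\alpha-\sigma\sin\alpha'=\sqrt{1-\sigma^2}\cos\alpha',\qquad
\sigma\cos\alpha'-\sin\alpha=\sqrt{1-\sigma^2}\sin\alpha'.
$$
They give
$$
\mathsf w=\frac{\cos^2\alpha-\sigma^2\sin^2\alpha'}{\sigma^2\cos^2\alpha'-\sin^2\alpha}
=\cot\alpha'\cdot\frac{\cos\alpha+\sigma\sin\alpha'}{\sin\alpha+\sigma\cos\alpha'}.
$$
The last fraction is at most $\cot\alpha$, because $\tan\alpha'<\cot\alpha$. It has a positive limit as $\alpha'\downarrow0$. So at the threshold the quotient in (1.2) is at most $1/2$, and tends to $1/2$ as $\alpha'\downarrow0$. Convexity in $\log\kappa$ and continuity of each quotient give (2).

**Comparison with $\beta_0$.** Set $\zeta=\cos(\alpha+\alpha')/\cos(\alpha-\alpha')\in(0,1)$. Then
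$$
\cot\alpha\cot\alpha'=\frac{1+\zeta}{1-\zeta},\qquad 1-a-b=\frac{1-\sigma^2}{\zeta}.
$$
Consequently,
$$
\mathsf w=1+\frac{\delta_1\zeta}{1-a\delta_1\zeta}\le\frac1{1-\delta_1\zeta},
$$
which proves (3).

Finally, $\beta_0$ is convex and bounded by $1/2$, hence continuous on $(0,1)$. Letting $\zeta\downarrow0$ gives $\beta_0(\delta)\ge\delta/4$. Letting $\delta\uparrow1$ and then $\zeta\uparrow1$ gives the stated limit. $\square$

## Appendix B. The Moment Inequality

This appendix proves Lemma 3.3. The reduction to two atoms is the classical Markov–Krein argument [6], which we include in full. The outcome parallels [3], where trees are extremal for an inequality between entropy and spectral radius.

### B.1. Reduction to two atoms

Let $I\subset(0,\infty)$ be a compact interval containing the support. Among positive measures on $I$ with the given moments of orders $0,1,p/2,p$, choose $\rho$ minimizing the moment of order $p+1$. It exists by weak compactness, and it suffices to prove the lemma for $\rho$.

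Consider the convex cone of vectors
$$
(\mathsf M_0,\mathsf M_1,\mathsf M_{p/2},\mathsf M_p,\mathsf M_{p+1}+s),\qquad s\ge0,
$$
generated by positive measures on $I$. By minimality, the moment vector of $\rho$ is not an interior point. A supporting hyperplane gives a nonzero function
$$
F(x)=d_0+d_1x+d_2x^{p/2}+d_3x^p+d_4x^{p+1},\qquad d_4\ge0,
$$
which is nonnegative on $I$ and vanishes on the support of $\rho$.

By Descartes' rule, a nonzero combination of $k$ distinct real powers has at most $k-1$ positive zeros, counted with multiplicity. Suppose that the support contains points $x_1<x_2<x_3$. Then $x_2$ is a multiple zero, so $F$ has at least four zeros. Hence $d_4>0$, and $x_3$ is simple and is the largest zero. It follows that $F<0$ just to the left of $x_3$, a contradiction. So $\rho$ has at most two atoms.

### B.2. The two-atom case

For a single atom, $\mathsf M_{p/2}=\sqrt{\mathsf M_0\mathsf M_p}$, and the conclusion holds. For two atoms, homogeneity lets us place masses $1-a$ and $a$ at $1$ and $w>1$. Put
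$$
b=\frac{1-a}{1-a+aw^p}.
$$
In the notation of (2.3),
$$
q=w^{-p},\qquad
\frac{\mathsf M_{p/2}}{\sqrt{\mathsf M_0\mathsf M_p}}=\sin(\alpha+\alpha'),\qquad
\frac{\mathsf M_0\mathsf M_{p+1}}{\mathsf M_1\mathsf M_p}=\mathsf k(w).
$$
Since $q<1$, we have $\alpha+\alpha'<\pi/2$.

Suppose that $\mathsf k(w)\le\kappa$ and $\sin(\alpha+\alpha')\le\sigma$. Keeping $\alpha'$ and $w$ fixed, increase $\alpha$ until $\alpha+\alpha'=\arcsin\sigma$. This increases neither $\mathsf k(w)$ nor $\log(1/q)$. For the new angles,
$$
\frac1p\le\frac{\log w}{\log(1/q)}\le\frac{\log\mathsf w(\kappa)}{\log(1/q)}\le\beta(\sigma,\kappa),
$$
contrary to the choice of $p$. $\square$

## Appendix C. Continuous-Time References

This appendix proves Theorem 2.4. Under (2.5), $e^Q$ has norm at most $e^{-\gamma}$ on mean-zero functions, and $m_0=\mu$. The instance is therefore $(e^{-\gamma},e^{2\gamma\delta})$-admissible, with $\nu_{\min}\ge e^{-2\gamma\delta}/N$. Part (1) follows from Theorem 3.1 and continuity of $\beta$. We turn to part (2).

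### C.1. The generator

Choose $\zeta\in(0,1)$, then $d>0$, and then a positive integer $\ell$, such that
$$
\frac{d}{2\log\frac{1+\zeta}{1-\zeta}}>\beta',\qquad e^{d/\ell}-e^{-d}<\delta\zeta. \tag{C.1}
$$
This is possible because $\beta'<\beta_0(\delta)$. In this appendix, define $q,\theta,v$ by
$$
q^{\ell/2}=\frac{1-\zeta}{1+\zeta},\qquad
\theta=\frac{2\gamma}{(1-q^{\ell/2})^2},\qquad
v=\theta(q+\dots+q^\ell).
$$
Then
$$
v(q^{-1}-1)=\theta(1-q^\ell)=2\gamma/\zeta. \tag{C.2}
$$
Define $M$, $J$ and $n_j$ by (5.1), now for all $j\in\mathbb Z$.

On $\mathbb Z$, send flux $vn_j$ from $j$ to $j+1$, and flux $\theta n_j$ from $j$ to $j-\ell$. By the choice of $v$, the net flux across each cut between consecutive integers is zero. Merge all $j\le0$ into level $0$ and all $j\ge J$ into level $J$, discarding loops. Add a level $*$, and send additional flux $2\gamma$ around the cycle
$$
0\to1\to\dots\to J\to*\to0.
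$$
The resulting flux $\mathcal F$ is balanced at every level.

Partition the states into levels $S_j$, with $|S_j|=\lfloor n_j\rfloor$ for $1\le j\le J$ and $|S_*|=1$. Put the remaining $N(1-o(1))$ states in $S_0$. For distinct states $x\in S_i$ and $y\in S_j$, set
$$
Q(x,y)=\frac{\mathcal F(i,j)}{|S_i||S_j|}\quad(i\ne j),\qquad Q(x,y)=\frac{\gamma}{|S_i|}\quad(i=j).
$$
This generator is irreducible and preserves the uniform law. Its total jump rates are bounded independently of $N$.

### C.2. The spectral gap

The functions that are constant on levels form a $Q$-invariant space. So does its orthogonal complement, on which $-Q$ multiplies the restriction to each level by a number at least $\gamma$. It remains to treat functions $f$ that are constant on levels.

Subtract a constant so that $f_0=0$. Extend $f$ to $\mathbb Z$ by $0$ on the left and by $f_J$ on the right. Since $\sum_jn_jf_{j-\ell}^2=q^\ell\sum_jn_jf_j^2$, the triangle inequality in $\ell^2(n)$ gives
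$$
\begin{aligned}
-N\langle f,Qf\rangle_\mu
&=\tfrac12\sum_{i\ne j}\mathcal F(i,j)(f_i-f_j)^2
\ge\gamma f_*^2+\frac\theta2\sum_{j\in\mathbb Z}n_j(f_j-f_{j-\ell})^2\\
&\ge\gamma f_*^2+\gamma\sum_{j\in\mathbb Z}n_jf_j^2
\ge\gamma N\operatorname{Var}_\mu(f).
\end{aligned}
$$
This is the first condition in (2.5).

### C.3. The target

For $0\le j\le J$, define the slopes
$$
\vartheta_j=\frac d\ell\min\left\{1,\Big(\frac{\min\{j,J-j\}}{\sqrt J}-1\Big)_+\right\}.
$$
Let $g=\sum_{i\le j}\vartheta_i$ on $S_j$. Let $H$ be its value on $S_J$, and set $g(*)=H/2$. By (C.1), $H/\log N$ tends to a positive limit larger than $\beta'$. Take $\nu=m_g$, so that $g^\star=g$.

Put $\mathsf A(x,y)=Q(x,y)e^{g(y)-g(x)}$. No jump raises $g$ by more than $d/\ell$, so the absolute row and column sums of $\mathsf A$ are bounded. Moreover,
$$
p_g(y|x)=\frac{e^{\mathsf A}(x,y)}{(e^{\mathsf A}\mathbf 1)(x)},
\qquad
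\frac\nu\mu=e^{\mathsf A^\top}\Big(\frac1{e^{\mathsf A}\mathbf 1}\Big). \tag{C.3}
$$
Let $r=\mathsf A\mathbf 1$ and $r'=\mathsf A^\top\mathbf 1$. The rows and columns of $Q$ sum to zero. The slopes change by $o(1)$ per level and vanish near both ends. Hence, uniformly on $S_j$ for $0\le j\le J$,
$$
\begin{aligned}
r&=v(e^{\vartheta_j}-1)+\theta(e^{-\ell\vartheta_j}-1)+o(1),\\
r'&=vq^{-1}(e^{\vartheta_j}-1)+\theta q^\ell(e^{-\ell\vartheta_j}-1)+o(1).
\end{aligned}
$$
At $*$, both equal $-2\gamma+o(1)$.

Call a uniformly bounded function *slowly varying* if it changes by $o(1)$, uniformly, across every jump that avoids $*$. Both $r$ and $r'$ are slowly varying. The off-diagonal row and column sums of $\mathsf A$ at $*$ equal $2\gamma e^{-H/2}$. So every slowly varying $f$ satisfies
$$
\mathsf Af=rf+o(1),\qquad\mathsf A^\top f=r'f+o(1).
$$
Iterating and summing the exponential series gives $e^{\mathsf A}f=e^rf+o(1)$ and $e^{\mathsf A^\top}f=e^{r'}f+o(1)$. By (C.2) and (C.3),
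$$
\log\frac\nu\mu=r'-r+o(1)=\frac{2\gamma}\zeta\big(e^{\vartheta_j}-e^{-\ell\vartheta_j}\big)+o(1)\quad\text{on }S_j,
$$
while $\log(\nu/\mu)=o(1)$ at $*$. By (C.1), the main term lies in a fixed compact subinterval of $[0,2\gamma\delta)$. The second condition in (2.5) follows for large $N$.

### C.4. The trap

The off-diagonal row and column sums of $e^{\mathsf A}$ at $*$ are $O(e^{-H/2})$, and its diagonal entry there is at least $e^{-2\gamma}$. The denominators in (C.3) are bounded above and away from zero. Also $\mathbb E_\nu g=o(1)$, by geometric decay of the level sizes.

Thus (4.2) holds with $x_*=y_*=*$ and $\eta=O(e^{-H/2})$. Proposition 4.2 gives $\lambda^\star=O(e^{-H/2})$. Combined with the bound $\lambda^\star\ge cN^{-1/4}$ from Theorem 3.1, it also gives $T\ge c'e^{H/2}$. Since $\lim H/\log N>\beta'$, part (2) follows. $\square$
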